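# Quadratically Constrained Multi-way Adversarial Channels: Sum Capacity above the Symmetrization Threshold and Capacity Region at High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $K\ge2$ full-duplex users with powers $P_1,\dots,P_K$, each of whom must decode the messages of all the others. A jammer of power $N$ sees the exact sum of the codewords before choosing his signal. Encoders are deterministic and non-adaptive, and the error probability is averaged over messages. Zhang, Vatedka and Jaggi treated $K=2$, with bounds that meet as the signal-to-noise ratio ($\mathsf{SNR}$) tends to infinity.

For $N<\sum_iP_i$, put $1/\widetilde N=1/N-1/\sum_iP_i$. We determine the sum capacity for every $K$ whenever $\widetilde N<\min_iP_i$. It equals the sum capacity under Gaussian noise of power $\widetilde N$. If $\widetilde N>\min_iP_i$, the weakest user has rate zero. With equal powers, the symmetric capacity is therefore $\frac1{2(K-1)}\ln\big(\frac1K+(K-1)\mathsf{SNR}\big)$ for $\mathsf{SNR}>1+\frac1K$, and zero for $\mathsf{SNR}<1+\frac1K$.

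The whole region behaves differently. With equal powers, it is the Gaussian region for $\mathsf{SNR}>(K-1)^2+\frac1K$, but is strictly smaller for $K\ge5$ and $1+\frac1K<\mathsf{SNR}\le(K-2)^2/6$. The codes are sparse subsets of one lattice, in which a typical sum of $K-1$ codewords determines its summands and a typical sum of $K$ does not.

## I. Introduction

Suppose that $K$ radios share a wireless channel and each wants the messages of all the others. User $i$ sends a length-$n$ codeword $x_i$ of power at most $P_i$. A jammer, James, knows the codebooks and observes $z=x_1+\dots+x_K$ noncausally and without noise. He adds a vector $s$ of power at most $N$, and the users receive $y=z+s$. A receiver's only advantage over James is that he knows one of the $K$ summands.

Zhang, Vatedka and Jaggi [1] studied this channel for two users. For equal powers $P$ and $\mathsf{SNR}=P/N$, they gave the upper bound $\frac12\ln(\frac12+\mathsf{SNR})$. They approached it within any $\delta>0$ once $\mathsf{SNR}$ exceeds a threshold depending on $\delta$. They also excluded positive rates for $\mathsf{SNR}<4/3$, and asked about exactness at finite $\mathsf{SNR}$ and about the low-$\mathsf{SNR}$ regime.

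Their codes work because $z$ has many decompositions, which keeps James uncertain. With three or more users, this requirement conflicts with decoding. After cancelling his own signal, a receiver still faces a sum of codewords, and that sum must decompose uniquely. Identical lattice codebooks fail this test even without jamming. Independent Gaussian codebooks pass it, but then $z$ reveals every codeword to James.

We show how far the approach of [1] can be taken. For the sum rate, the conflict costs nothing, for any number of users and any powers, until James is strong enough to imitate the weakest user. For the whole region it does have a cost. With equal powers, the natural extension of the outer bound of [1] becomes tight only at an $\mathsf{SNR}$ of order $K^2$.

The model is an arbitrarily varying channel (AVC) in the sense of Blackwell, Breiman and Thomasian [3]. For one sender under quadratic constraints, Blachman [4] considered a jammer who sees the codeword, and Csiszár and Narayan [5] found the capacity against one who does not. Sarwate [6] and Zhang, Vatedka, Jaggi and Sarwate [7] considered a jammer with a noisy view. Multiple access against an oblivious jammer is treated by Pereg and Steinberg [8]. The exchange of all messages through a relay, without jamming, is treated by Gündüz et al. [9].

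The closest works are [1] and its finite-field predecessor by Jaggi and Langberg [2]. We know of no earlier capacity result for this model with $K\ge3$.

## II. Overview of our results and techniques

### A. Overview of results

Fix $K\ge2$ and positive $P_1,\dots,P_K,N$. Call $J\subseteq[K]$ *proper* if $\emptyset\ne J\ne[K]$. Write $P(J)=\sum_{i\in J}P_i$, $P_\Sigma=P([K])$ and $P_{\min}=\min_iP_i$, and define $R(J)$ and $R_\Sigma$ likewise. Let

$$\widetilde N=\frac{NP_\Sigma}{P_\Sigma-N},\qquad f(J)=\frac12\ln\Big(1+\frac{P(J)}{\widetilde N}\Big),\qquad g(J)=\frac12\ln\frac{P_\Sigma}{P_\Sigma-P(J)},$$

with $\widetilde N=\infty$ if $N\ge P_\Sigma$. The polytope

$$\mathcal P=\{R\in\mathbb R_{\ge0}^K:\ R(J)\le f(J)\text{ for all proper }J\}$$

is the capacity region when James is replaced by Gaussian noise of power $\widetilde N$.

All results concern non-adaptive encoders and average error probability. Encoders are deterministic unless stated otherwise.

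**Theorem 1 (Achievability).** *Let $\widetilde N<P_{\min}$. A point $R\in\mathcal P$ is achievable if*

$$R(I)\ge g(I)\quad\text{for all proper }I.\tag{H}$$

**Theorem 2 (Converse).** *Every achievable rate tuple lies in $\mathcal P$, even with stochastic encoders.*

Some point of maximal sum rate in $\mathcal P$ always satisfies (H), which gives the following.

**Corollary 3 (Sum capacity).** *If $\widetilde N<P_{\min}$, the sum capacity is*

$$C^*=\min_{\{I_1,\dots,I_\ell\}}\ \frac1{\ell-1}\sum_{a=1}^{\ell}\frac12\ln\Big(1+\frac{P_\Sigma-P(I_a)}{\widetilde N}\Big),$$

*where the minimum is over partitions of $[K]$ into $\ell\ge2$ nonempty parts.*

**Corollary 4 (Capacity region).** *If $\widetilde N<P_{\min}^3/(P_\Sigma-P_{\min})^2$, the capacity region is $\mathcal P$. For equal powers, the condition reads $\mathsf{SNR}>(K-1)^2+1/K$.*

The threshold in Corollary 3 cannot be moved.

**Theorem 5 (Converse, symmetrization).** *If $\widetilde N>P_i$, every achievable tuple has $R_i=0$, even with stochastic encoders.*

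**Corollary 6 (Equal powers).** *If $P_i=P$ for all $i$, the largest $R$ for which $(R,\dots,R)$ is achievable equals*

$$\frac1{2(K-1)}\ln\Big(\frac1K+(K-1)\,\mathsf{SNR}\Big)\ \text{ if }\mathsf{SNR}>1+\frac1K,\qquad 0\ \text{ if }\mathsf{SNR}<1+\frac1K.$$

For $K=2$, this makes the formula of [1] exact for $\mathsf{SNR}>3/2$ and raises their zero-rate threshold from $4/3$ to $3/2$. Our last result shows that the order $K^2$ in Corollary 4 is necessary.

**Theorem 7 (Converse, corner point).** *Let the powers be equal, $K\ge5$ and $1+1/K<\mathsf{SNR}\le(K-2)^2/6$. With deterministic encoders, the capacity region is strictly smaller than $\mathcal P$.*

### B. Overview of proof techniques and related work

*1) Proof techniques for upper bounds.* We use three attacks.

- Theorem 2 uses the scale-and-babble attack of [6], [7], [1].
- Theorem 5 uses the $z$-aware symmetrization of [1], [7], with its coefficient optimized. In these two attacks, we control James's power by letting him guess a bounded number of bits about each codeword. The conditioning step resembles the one in correlation rounding [18].
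- For Theorem 7, James samples a decomposition of $z$ from his posterior and attacks one summand as if it were the true one. The analysis borrows the Wasserstein argument that Polyanskiy and Wu [17] used for corner points of interference channels.

*2) Proof techniques for the lower bound.* Independent expurgation of a common linear structure comes from [2] and [1]. The receiver's estimate of James's scaling factor comes from [1]. Haar-random lattices were studied for adversarial list decoding in [10]. Related ideas appear in the typical sumsets of [11] and in the classification of error events by linear dependence in [12].

Two further steps are needed here. First, a determinant inequality reduces every pattern of linear dependence among codewords to a partition of the users. Second, we replace the doubly exponential concentration of [1], [2] by a count of how often one jamming vector defeats several decompositions of the same sum.

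## III. Organization of the paper

Sections IV and V collect notation and tools, and Section VI defines the problem. Section VII gives the decoder and the intuition for the code. Section VIII proves Theorem 1 and derives the corollaries. Section IX proves Theorems 2, 5 and 7. Section X lists open problems.

## IV. Notation

Rates are in nats. **All signal vectors are divided by $\sqrt n$**, so the constraints read $\|x_i\|^2\le P_i$ and $\|s\|^2\le N$. We write $G_\sigma$ for an independent $\mathcal N(0,\frac\sigma n\mathbf I_n)$ vector, and $V_n$ for the volume of the unit ball.

The orthogonal projections onto a subspace $W$ and its complement are $\pi_W$ and $\pi_W^\perp$. The Gram matrix of a list of vectors is $\operatorname{Gram}(\cdot)$, and an empty determinant equals 1. Implied constants never depend on $n$.

## V. Preliminaries

**Fact 8 (Siegel [13], Rogers [14]).** *Let $\Lambda\subset\mathbb R^n$ be a Haar-random lattice of covolume $v$, let $1\le d<n$, and let $\Omega\subseteq(\mathbb R^n)^d$ be Borel. The expected number of linearly independent tuples in $\Lambda^d\cap\Omega$ is $\operatorname{vol}(\Omega)/v^d$.*

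**Fact 9 (Fujishige [15]).** *Let $\phi$ be a real function on the proper subsets of $[K]$. Suppose that $\phi(J)+\phi(J')\ge\phi(J\cap J')+\phi(J\cup J')$ whenever all four sets are proper. Then some $R\in\mathbb R^K$ satisfies $R_\Sigma=C$ and $R(J)\le\phi(J)$ for all proper $J$ if and only if every partition $\{I_1,\dots,I_\ell\}$ with $\ell\ge2$ satisfies*

$$\sum_a\phi(I_a)\ge C\qquad\text{and}\qquad\sum_a\phi(I_a^c)\ge(\ell-1)C.$$

**Fact 10.** *Let $W_2$ denote the quadratic Wasserstein distance between laws.*

1. *(Talagrand [16].) $W_2(b,G_\sigma)^2\le\frac{2\sigma}nD(b\,\|\,G_\sigma)$.*
2. *(Polyanskiy–Wu [17].) If $\mathbb E\|a\|^2,\mathbb E\|b\|^2\le B$, then $|h(a+G_\sigma)-h(b+G_\sigma)|\le C(B,\sigma)\,n\,W_2(a+G_\sigma,b+G_\sigma)$.*

**Lemma 11.** *Fix $d,r,B$, and let $\Delta$ range over a compact subset of $(0,\infty)$. Uniformly over subspaces $W$ of dimension at most $d$, the set of $(t_1,\dots,t_r)$ with all $\|t_c\|\le B$ and $\det\operatorname{Gram}(\pi_W^\perp t_1,\dots,\pi_W^\perp t_r)\le\Delta$ has volume at most $n^{O(1)}V_n^r\Delta^{n/2}$.*

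*Proof.* Let $d'=\dim W$, and let $\rho_c$ be the distance from $t_c$ to $W+\operatorname{span}(t_1,\dots,t_{c-1})$. The determinant is $\prod_c\rho_c^2$. Integrate $t_c$ in cylindrical coordinates about that subspace. The parallel component contributes $O(1)$. The orthogonal component contributes $n^{O(1)}V_n\rho_c^{\,n-d'-c}\,d\rho_c$, with $\rho_c\le B$. Finally, $\prod_c\rho_c^{\,n-d'-c}\le O(1)(\prod_c\rho_c)^{n-d'-r}=O(\Delta^{n/2})$. ∎

## VI. Problem formulation

**Definition (Code).** The messages $m_i\in[M_i]$ are independent and uniform. Encoder $i$ maps $m_i$ to $x_i\in\mathbb R^n$ with $\|x_i\|^2\le P_i$. Decoder $j$ maps $(y,m_j)$ to an estimate of $(m_i)_{i\ne j}$. In a *stochastic* code, each user also has private randomness, available to his own encoder and decoder.

**Definition (Average probability of error).** A jamming strategy is a possibly randomized map $z\mapsto s$ with $\|s\|^2\le N$ always. It may depend on the code. The probability of error $P_e$ is the supremum, over $j$ and over strategies, of the probability that decoder $j$ errs on $y=z+s$.

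This definition covers both a common jamming signal and separate signals for different receivers.

**Definition (Capacity region).** A tuple $R\in\mathbb R^K_{\ge0}$ is achievable if some sequence of codes has $\liminf\frac1n\ln M_i\ge R_i$ for all $i$ and $P_e\to0$. The capacity region is the set of achievable tuples. It is closed, by a diagonal argument.

## VII. Decoding rule and intuition

### A. Decoding rule

Let $\eta=n^{-1/4}$. A tuple $x=(x_1,\dots,x_K)$ is *typical* if

$$\big|\langle x_i,x_l\rangle-P_i\mathbb 1\{i=l\}\big|\le\eta\quad\text{for all }i,l.$$

Let $\xi>0$ be a small constant, to be chosen in Section VIII-F. Receiver $j$ computes $\widehat\beta=\langle y,x_j\rangle/P_j$. He says that a typical codeword tuple $x'$ *passes* if

$$x'_j=x_j\qquad\text{and}\qquad|\langle y,x'_i\rangle-\widehat\beta P_i|\le\xi\ \text{ for all }i.$$

He outputs the passing tuple if there is exactly one.

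### B. Intuition

This subsection is informal and is not used in the proofs. Let all codewords lie in a lattice of effective radius $\sqrt\tau$. The users in $J$ have $e^{nR(J)}$ codeword tuples, whose sums fall on about $(P(J)/\tau)^{n/2}$ lattice points. Put

$$\tau_J=P(J)e^{-2R(J)}.$$

Sums over $J$ should decompose uniquely when $\tau<\tau_J$, and in many ways when $\tau>\tau_J$. We therefore want $\tau_{[K]}<\tau<\tau_J$ for all proper $J$. Such a $\tau$ exists exactly when (H) holds strictly.

James then has no useful direction except $z$ itself. After the receiver undoes his scaling of $z$, what remains is noise of power at most $\widetilde N$, nearly orthogonal to every transmitted codeword.

## VIII. Achievability

### A. Setting the rate

**Lemma 12.** *If $\widetilde N\le P_{\min}$, some $R\in\mathcal P$ satisfies (H) and has $R_\Sigma=C^*$.*

*Proof.* Put $\nu=\widetilde N/P_\Sigma\le1/K$, $p_J=P(J)/P_\Sigma$ and $q=\nu e^{2C^*}$. For proper $J$, define

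$$\phi(J)=\min\{f(J),\,C^*-g(J^c)\}=\tfrac12\ln\min\{1+p_J/\nu,\ qp_J/\nu\}.$$

A point with $R_\Sigma=C^*$ and $R(J)\le\phi(J)$ for all proper $J$ has the required properties. Since $\phi$ is a concave function of $p_J$, Fact 9 applies. It remains to check its two conditions.

For any partition, $(p_{I_1},\dots,p_{I_\ell})$ lies in the simplex $\{p_a\ge\nu,\ \sum_ap_a=1\}$. A symmetric concave function on this simplex is smallest at the vertex $(\nu,\dots,\nu,1-(\ell-1)\nu)$. We call this the *vertex bound*. Applied to logarithms, for the partition attaining $C^*$, it gives

$$q^{\ell-1}=\nu^{-1}\prod_a(1+\nu-p_{I_a})\ge\ell.$$

Hence $q\ge K^{1/(K-1)}$, and

$$q^t(1-t\nu)\ge K^{t/(K-1)}(1-t/K)\ge1\qquad(0\le t\le K-1).\tag{1}$$

The last inequality holds because the logarithm of the middle expression is concave in $t$ and vanishes at both ends.

*First condition.* If $q\ge2$, then $\phi=f$, and subadditivity gives $\sum_af(I_a)\ge f(I_1)+f(I_1^c)\ge C^*$. If $q<2$, the vertex bound and (1) give

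$$e^{2\sum_a\phi(I_a)}\ge\frac q\nu\min\big\{q^{\ell-2}(1-(\ell-2)\nu),\ q^{\ell-1}(1-(\ell-1)\nu)\big\}\ge\frac q\nu=e^{2C^*}.$$

*Second condition.* Number the parts so that $\phi(I_a^c)=f(I_a^c)$ exactly for $a\le t$.

If $t=0$, we need $\sum_ag(I_a)\le C^*$, that is, $\prod_a(1-p_{I_a})\ge\nu/q$. By the vertex bound, the product is at least $(\ell-1)\nu(1-\nu)^{\ell-1}$. This suffices, because $q(1-\nu)\ge1$ by (1), and $(\ell-1)(1-\nu)^{\ell-2}\ge2(\ell-1)/\ell\ge1$ by Bernoulli's inequality.

If $t\ge1$, let $I=\bigcup_{a>t}I_a$. Then $\sum_{a>t}g(I_a)\le g(I)$. Since $\nu\le p_{I_1}$,

$$f(I_1^c)-f((I_1\cup I)^c)=-\tfrac12\ln\Big(1-\frac{p_I}{1+\nu-p_{I_1}}\Big)\ge g(I).$$

Consequently

$$\sum_a\phi(I_a^c)\ge(\ell-t)C^*+f((I_1\cup I)^c)+\sum_{a=2}^tf(I_a^c)\ge(\ell-1)C^*.$$

The last step is trivial for $t=1$. For $t\ge2$ it is the definition of $C^*$, applied to $\{I_1\cup I,I_2,\dots,I_t\}$. ∎

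Now let $\widetilde N<P_{\min}$. Apply Lemma 12 with $\widetilde N$ replaced by a number in $(\widetilde N,P_{\min})$, and add a small constant to each coordinate. The resulting point satisfies (H) and all inequalities of $\mathcal P$ strictly. Convex combinations with it approach every point covered by Theorem 1. We may therefore assume that $R$ satisfies all these inequalities strictly. In particular, every $R_i$ is positive.

With $\tau_J=P(J)e^{-2R(J)}$, the strict form of (H) says that $\tau_{[K]}<\tau_J$ for all proper $J$. Fix $\tau>\tau_{[K]}$ and $\delta>0$ such that

$$\frac\tau{\tau_J}\le e^{-2\delta}\qquad\text{and}\qquad\frac{e^{2R(J)}\widetilde N}{\widetilde N+P(J)}\le e^{-2\delta}\qquad\text{for all proper }J.\tag{2}$$

Put $F=\frac12\ln(\tau/\tau_{[K]})>0$, so that $(P_\Sigma/\tau)^{n/2}=e^{n(R_\Sigma-F)}$.

### B. Code design

Let $\Lambda$ be Haar-random with covolume $V_n\tau^{n/2}$. Below, *measure* means volume divided by this covolume, once for each vector. Thus a ball of squared radius $Q$ has measure $(Q/\tau)^{n/2}$.

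Mark each pair $(i,v)\in[K]\times\Lambda$ independently with probability

$$\theta_i=(\tau e^{2R_i}/P_i)^{n/2}<1.$$

The codebook $\mathcal C_i$ consists of the nonzero $v\in\Lambda$ with $\|v\|^2\le P_i$ and $(i,v)$ marked. By Fact 8, $\mathbb E|\mathcal C_i|=e^{nR_i}$.

### C. Error events

Let $\mathcal F(z)$ be the set of typical codeword tuples with sum $z$. Probabilities are now over both the code and the messages. We consider three events.

- $\mathcal E_{\rm code}$: one of the following fails.
  - (a) Every nonzero vector of $\Lambda$ has norm greater than $\sqrt\tau/2$.
  - (b) $|\mathcal C_i|\ge e^{nR_i}/2$ for all $i$.
  - (c) At most $n((P_\Sigma+K^2\eta)/\tau)^{n/2}$ nonzero vectors of $\Lambda$ have squared norm at most $P_\Sigma+K^2\eta$.
- $\mathcal E_{\rm typ}$: the transmitted tuple is not typical.
- $\mathcal E_{\rm sum}$: $|\mathcal F(z)|<\exp(nF-n^{7/8})$.

Let $\mathcal G$ be the event that none of the three occurs.

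**Lemma 13.** $\Pr[\mathcal G]\to1$.

*Proof.* Properties (a) and (c) follow from Fact 8 and Markov's inequality.

A dependent pair of nonzero lattice vectors has the form $(aw,bw)$, with $w\in\Lambda\setminus\{0\}$ and nonzero integers $a,b$. The expected number of such pairs in the centered ball of squared radius $Q$ is therefore at most

$$(Q/\tau)^{n/2}\sum_{a,b\ne0}\max(|a|,|b|)^{-n}=O\big((Q/\tau)^{n/2}\big).$$

Hence $\mathbb E|\mathcal C_i|^2\le e^{2nR_i}+O(e^{nR_i})$, and (b) follows from Chebyshev's inequality.

Independent uniform points in the $K$ balls form a typical tuple with probability $1-o(1)$. So the expected number of codewords in $\mathcal C_i$ with atypical norm is $o(e^{nR_i})$. For $i\ne l$, the expected number of independent pairs in $\mathcal C_i\times\mathcal C_l$ with atypical inner product is $o(e^{n(R_i+R_l)})$. Dependent pairs add only $O(e^{nR_i}+e^{nR_l})$. With (b), this gives $\Pr[\mathcal E_{\rm typ}]\to0$.

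Under (c), typical tuples have at most $\exp(n(R_\Sigma-F)+O(n^{3/4}))$ distinct sums. Thus only $o(e^{nR_\Sigma})$ typical tuples lead to $\mathcal E_{\rm sum}$. ∎

On $\mathcal G$, let $x^{(1)}$ be the transmitted tuple, and draw $x^{(2)},x^{(3)},\dots$ independently and uniformly from $\mathcal F(z)$. Given the code, $z$ and $\mathcal G$, all the $x^{(a)}$ are independent and uniform on $\mathcal F(z)$.

Fix $k$, and let $\mathcal B$ be any code-dependent set of sequences of $k$ codeword tuples. Property (b) and the lower bound on $|\mathcal F(z)|$ bound the probability of each single sequence. Hence

$$\Pr\big[\mathcal G,\ (x^{(1)},\dots,x^{(k)})\in\mathcal B\big]\le\mathbb E\big[\mathbb 1_{\rm(a)}|\mathcal B|\big]\,e^{-n(R_\Sigma+(k-1)F)+o(n)}.\tag{3}$$

We will estimate such expectations as follows. Under (a), a subspace of bounded dimension contains $O(1)$ lattice vectors of bounded norm. So a bounded list of codewords is determined, up to $O(1)$ choices, by any basis of its span. We select a basis consisting of lattice vectors, count these bases by Fact 8, and multiply by the probability of the required marks.

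### D. Linear dependencies

The next lemma supplies the bases.

**Lemma 14.** *Let $E$ be a subspace spanned by $d$ vectors of $\Lambda$, and let $W\supseteq E$ be a subspace. Let $(v_i)_{i\in\mathcal A}$ be vectors of $\Lambda$ with $\sum_iv_i\in E$ and rank $r$ modulo $E$. Suppose that all these lattice vectors have norm at most $B$, and that*

$$\operatorname{Gram}\big((\pi_W^\perp v_i)_{i\in\mathcal A}\big)\preceq\lambda\mathbf D,\qquad\mathbf D=\operatorname{diag}(P_i)_{i\in\mathcal A},$$

*for positive numbers $P_i$. Then there are $t_1,\dots,t_r\in\Lambda$ of norm at most $(r+d)B$, with $E+\operatorname{span}(t_c)=E+\operatorname{span}(v_i)$, and a partition of $\mathcal A$ into $|\mathcal A|-r$ nonempty blocks $A$, such that*

$$\det\operatorname{Gram}(\pi_W^\perp t_1,\dots,\pi_W^\perp t_r)\le\lambda^r\,\frac{\prod_{i\in\mathcal A}P_i}{\prod_AP(A)}.\tag{4}$$

*Proof.* For $r=0$, use singletons. Otherwise, $\pi_E^\perp\Lambda$ is a lattice, so the vectors $\pi_E^\perp v_i$ generate a lattice of rank $r$. Pick $r$ independent ones. By the Hermite normal form, this lattice has a basis whose members are combinations of the picked vectors with coefficients in $[0,1]$. Lift the basis to $\Lambda$ and reduce it modulo integer combinations of the $d$ vectors spanning $E$. This gives $t_1,\dots,t_r$ with the stated norms and span.

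We have $v_i\equiv\sum_c\mathbf M_{ic}t_c\pmod E$ for an integer matrix $\mathbf M$ of rank $r$. Its columns sum to zero because $\sum_iv_i\in E$. Let $\mathbf\Gamma$ be the Gram matrix in (4). The hypothesis says that $\mathbf M\mathbf\Gamma\mathbf M^\top\preceq\lambda\mathbf D$. Hence $\mathbf D^{-1/2}\mathbf M\mathbf\Gamma^{1/2}$ has operator norm at most $\sqrt\lambda$, and

$$\det\mathbf\Gamma\cdot\det(\mathbf M^\top\mathbf D^{-1}\mathbf M)\le\lambda^r.$$

Let the columns of $\mathbf Q$ be a basis of the left kernel of $\mathbf M$. This kernel has dimension $\ell=|\mathcal A|-r$ and contains the all-ones vector, so no row of $\mathbf Q$ vanishes. Choose $\ell$ independent rows, and let $U_a$ be the span of the first $a$ of them. The $a$-th block consists of the indices whose rows lie in $U_a\setminus U_{a-1}$.

Let $T$ contain one index from each block. The rows of $\mathbf Q$ indexed by $T$ are independent, so no nonzero vector of the left kernel vanishes on $T$. Thus the minor of $\mathbf M$ on the rows outside $T$ is a nonzero integer. By the Cauchy–Binet formula,

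$$\det(\mathbf M^\top\mathbf D^{-1}\mathbf M)\ge\sum_T\prod_{i\notin T}P_i^{-1}=\frac{\prod_AP(A)}{\prod_{i\in\mathcal A}P_i}.\qquad∎$$

### E. Sumset property

For $x\in\mathcal F(z)$, put $w_i=x_i-(P_i/P_\Sigma)z$. These vectors are bounded and sum to zero. By typicality, $\operatorname{Gram}(w_1,\dots,w_{K-1})=\mathbf\Gamma_0+o(1)$, where

$$\mathbf\Gamma_0=\big(P_i\mathbb 1\{i=l\}-P_iP_l/P_\Sigma\big)_{i,l<K},\qquad\det\mathbf\Gamma_0=\frac{\prod_{i=1}^KP_i}{P_\Sigma}.$$

By the definitions of $\theta_i$ and $F$,

$$\prod_{i=1}^K\theta_i\cdot\big(\det\mathbf\Gamma_0/\tau^{K-1}\big)^{n/2}=e^{nF}.\tag{5}$$

We now show that James cannot predict any direction of the $w_i$.

**Lemma 15.** *There is a sequence $\varepsilon_n\to0$ such that, with probability $1-o(1)$, $\mathcal G$ holds and the code and $z$ have the following property. For every subspace $W$, a uniform $x\in\mathcal F(z)$ satisfies*

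$$\Pr\big[\max_i\|\pi_Ww_i\|>\varepsilon_n\big]\le\varepsilon_n\dim W.\tag{6}$$

*Proof.* Fix $\kappa>0$. Let $\mathcal B$ be the set of pairs $(x,\tilde x)$ of typical codeword tuples with the same sum and $\max_{i,l}|\langle w_i,\tilde w_l\rangle|>\kappa$. Put $E=\operatorname{span}(x_1,\dots,x_K)$ and $J=\{i:\tilde x_i\ne x_i\}$.

A typical $x$ is linearly independent, so $x$ and its marks contribute at most $e^{nR_\Sigma}$ to the expected count. This bounds the case $J=\emptyset$.

If $J\ne\emptyset$, apply Lemma 14 to $(\tilde x_i)_{i\in J}$, with $W=E$ and $\lambda=1+o(1)$. There are $O(1)$ choices of $J$ and of the partition. The marks $(i,\tilde x_i)$ with $i\in J$ differ from those of $x$. By Lemma 11, these marks and the vectors $t_c$ contribute a further factor of at most

$$e^{o(n)}\prod_{i\in J}\theta_i\cdot\Big(\frac{\prod_{i\in J}P_i}{\tau^r\prod_AP(A)}\Big)^{n/2}=e^{o(n)}\prod_A\Big(\frac\tau{\tau_A}\Big)^{n/2}.\tag{7}$$

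The equality uses that there are $|J|-r$ blocks. By (2), the factor is at most $e^{o(n)}$ unless the only block is $[K]$.

In that remaining case $r=K-1$, and we use $\tilde x_1,\dots,\tilde x_{K-1}$ themselves to complete the basis. Since $z\in E$, their projections off $E$ have Gram matrix

$$\operatorname{Gram}(\tilde w_l)_{l<K}-\operatorname{Gram}(\pi_E\tilde w_l)_{l<K}.$$

Every $w_i$ lies in $E$ and $\sum_l\tilde w_l=0$. So the subtracted positive semidefinite matrix has trace bounded below in terms of $\kappa$. The determinant of the difference is therefore at most $(1-c)\det\mathbf\Gamma_0$ for some $c=c(\kappa)>0$. By Lemma 11 and (5), the further factor is at most $e^{nF-\Omega(n)}$.

Since $F>0$, inequality (3) with $k=2$ now gives $\Pr[\mathcal G,(x^{(1)},x^{(2)})\in\mathcal B]\to0$ for every $\kappa$.

Let $\mathbf S$ be the average of $\sum_iw_iw_i^\top$ over $\mathcal F(z)$. Then

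$$\mathbb E\big[\mathbb 1_{\mathcal G}\operatorname{tr}\mathbf S^2\big]=\mathbb E\Big[\mathbb 1_{\mathcal G}\sum_{i,l}\langle w_i^{(1)},w_l^{(2)}\rangle^2\Big]\to0.$$

So for some $\varepsilon_n\to0$, with probability $1-o(1)$, $\mathcal G$ holds and $\|\mathbf S\|_{\rm op}\le\varepsilon_n^3$. In that case the average of $\sum_i\|\pi_Ww_i\|^2$ is at most $\varepsilon_n^3\dim W$. Markov's inequality gives (6). ∎

### F. Bounding probability of error

Fix a receiver $j$, and put $P_0=\widetilde N$. Let $\mathcal S$ be a $\xi$-net of the ball $\{\|s\|^2\le N\}$ with $|\mathcal S|\le(1+2\sqrt N/\xi)^n$.

**Lemma 16.** *There is a constant $C_0$, depending only on the channel, such that the following holds for all small $\xi$ and all large $n$. Let $\|s\|^2\le N$ and $\|s-s_0\|\le\xi$. Let $W$ be a subspace containing $z$ and $s$, and let $x\in\mathcal F(z)$ satisfy $\max_i\|\pi_Ww_i\|\le\varepsilon_n$. Then $x$ passes when it is sent and $y=z+s$ is received. If $x'\ne x$ also passes and $J=\{i:x_i'\ne x_i\}$, then:*

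1. *$x_i'\notin W$ for every $i\in J$.*
2. *Put $v_i=x_i'$ for $i\in J$ and $v_0=-\sum_{i\in J}x_i'$. For every subspace $W'$ containing $s_0,x_1,\dots,x_K$,*
$$\operatorname{Gram}\big((\pi_{W'}^\perp v_i)_{i\in J\cup\{0\}}\big)\preceq(1+C_0\xi)\operatorname{diag}(P_i)_{i\in J\cup\{0\}}.$$

*Proof.* Let $\beta=\langle y,z\rangle/\|z\|^2$. Since $\|z\|^2=P_\Sigma+o(1)$ and $N<P_\Sigma$, $\beta$ is bounded below by a positive constant. Write $y=\beta(z+e)$ with $e\perp z$. Then

$$N\ge(1-\beta)^2\|z\|^2+\beta^2\|e\|^2\ge\frac{\|z\|^2\|e\|^2}{\|z\|^2+\|e\|^2},$$

so $\|e\|^2\le\widetilde N+o(1)$.

Every bounded $u\in W$ satisfies

$$\langle u,x_i\rangle=(P_i/P_\Sigma)\langle u,z\rangle+o(1).\tag{8}$$

Taking $u=y$ shows that $\widehat\beta=\beta+o(1)$ and that $x$ passes. Any passing $x'$ therefore satisfies

$$\langle z+e,x_i'\rangle=P_i+O(\xi)\quad\text{for all }i\in[K].\tag{9}$$

Suppose that $x_i'\in W$ for some $i\in J$. Since $i\ne j$ and $x_j'=x_j$, typicality gives $\langle x_i',x_j\rangle=o(1)$. By (8), $\langle x_i',z\rangle=o(1)$. Then (9) gives $P_i\le\sqrt{P_i\widetilde N}+O(\xi)$. This is false for small $\xi$, because $\widetilde N<P_i$. Part 1 follows.

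For part 2, put $e'=(z+s_0)/\beta-\sum_{i=1}^Kx_i'$. By (9) and typicality, $\langle e',x_i'\rangle=O(\xi)$ and $\|e'\|^2\le\widetilde N+O(\xi)$. So the Gram matrix of $e'$ and $(x_i')_{i\in J}$ obeys the claimed bound. We have $e'-v_0\in W'$, and projection can only decrease a Gram matrix in the semidefinite order. ∎

Fix $\xi$ small enough for Lemma 16 and so that $\lambda=1+C_0\xi$ satisfies $\lambda^K\le e^\delta$. Then fix an integer $k$ with

$$k\delta/2>\ln(1+2\sqrt N/\xi).\tag{10}$$

Consider typical codeword tuples $x^{(1)},x'^{(1)},\dots,x^{(k)},x'^{(k)}$ in which the $x^{(a)}$ have a common sum $z$. Define

$$H_0=\operatorname{span}(z),\qquad E_a=H_{a-1}+\operatorname{span}(x^{(a)}),\qquad H_a=E_a+\operatorname{span}(x'^{(a)}),$$

and let $J_a$ be the set of users on which $x^{(a)}$ and $x'^{(a)}$ differ. Call the sequence a *chain for $s_0$* if, for each $a$:

- (C1) $x_1^{(a)},\dots,x_{K-1}^{(a)}$ are linearly independent modulo $H_{a-1}$;
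- (C2) $J_a$ is proper, and $x_i'^{(a)}\notin H_{a-1}$ for $i\in J_a$;
- (C3) the inequality in Lemma 16(2) holds for $x'^{(a)}$ and $J_a$, with $W'=E_a+\operatorname{span}(s_0)$.

**Lemma 17.** *The probability that $\mathcal G$ holds and $(x^{(1)},\dots,x^{(k)})$ extends to a chain for some $s_0\in\mathcal S$ tends to zero.*

*Proof.* Fix $s_0$. By (C1) and $z\in H_{a-1}$, none of the $K$ vectors $x_i^{(a)}$ lies in $H_{a-1}$. With (C2), this shows that the pairs $(i,x_i^{(a)})$ for $i\in[K]$ and $(i,x_i'^{(a)})$ for $i\in J_a$ are all distinct, over all $a$. Their marks are thus independent.

At step $a$, apply Lemma 14 with $E=E_a$, $W=E_a+\operatorname{span}(s_0)$ and $\mathcal A=J_a\cup\{0\}$. It gives vectors $t_c^{(a)}$ and a partition. There are $O(1)$ choices of all the sets $J_a$ and partitions; fix one. List $z$, followed for each $a$ by $x_1^{(a)},\dots,x_{K-1}^{(a)}$ and the $t_c^{(a)}$. This list is a basis of $H_k$ consisting of bounded lattice vectors.

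Apply Fact 8 to the list, integrating the last group of vectors first. Each of the following bounds is uniform in the earlier vectors.

- The vector $z$ contributes at most $e^{n(R_\Sigma-F)+o(n)}$.
- Each $x^{(a)}$, with its marks, contributes at most $e^{nF+o(n)}$. This is Lemma 11 with $W=\operatorname{span}(z)$, together with (5).
- For the $t_c^{(a)}$, write the block containing $0$ as $\{0\}\cup A_0$. As in (7), these vectors and the marks of $x'^{(a)}$ contribute at most
$$e^{o(n)}\bigg(\lambda^K\,\frac{e^{2R(A_0)}\widetilde N}{\widetilde N+P(A_0)}\prod_{A\not\ni0}\frac\tau{\tau_A}\bigg)^{n/2}\le e^{-n\delta/2+o(n)}.$$
Indeed, $A_0$ and the other blocks partition the proper set $J_a$. By (2), each nonempty one supplies a factor of at most $e^{-2\delta}$. An empty $A_0$ supplies the factor 1.

The expected number of chains for $s_0$, restricted to (a), is therefore at most $\exp\big(n(R_\Sigma+(k-1)F-k\delta/2)+o(n)\big)$. Sum over $\mathcal S$ and apply (3) and (10). ∎

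*Proof of Theorem 1.* Let $\mathcal G'$ be the event of Lemma 15. Condition on $\mathcal G'$, the code and $z$. Let $p$ be the largest fraction of $\mathcal F(z)$ on which a single admissible $s$ makes receiver $j$ err. Fix a maximizing $s$ and a nearest $s_0\in\mathcal S$.

Reveal $x^{(1)},\dots,x^{(k)}$ in order. At step $a$, the subspace $W=H_{a-1}+\operatorname{span}(s)$ is already determined and has dimension at most $2Kk+2$. By (6), with conditional probability at least $p-(2Kk+2)\varepsilon_n$, the tuple $x^{(a)}$ is decoded wrongly and satisfies the hypothesis of Lemma 16.

In that case $x^{(a)}$ passes, so another tuple passes too. Choose one by a fixed rule and call it $x'^{(a)}$. Lemma 16 and $j\notin J_a$ give (C2) and (C3). Condition (C1) holds because the projections of $x_1^{(a)},\dots,x_{K-1}^{(a)}$ off $W$ have Gram matrix $\mathbf\Gamma_0+o(1)$.

A chain therefore results with conditional probability at least $p^k-o(1)$. Lemma 17 gives $\mathbb E[\mathbb 1_{\mathcal G'}p^k]\to0$, and hence $\mathbb E[\mathbb 1_{\mathcal G'}p]\to0$.

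The worst-case error probability of receiver $j$, averaged over the code, is at most $1-\Pr[\mathcal G']+\mathbb E[\mathbb 1_{\mathcal G'}p]=o(1)$. Summing over $j$, we find codes satisfying (b) with $P_e\to0$. ∎

### G. Proofs of the corollaries

We use Theorems 2 and 5, whose proofs in Section IX do not depend on this section.

*Proof of Corollary 3.* Every $R\in\mathcal P$ and every partition satisfy $(\ell-1)R_\Sigma=\sum_aR(I_a^c)\le\sum_af(I_a^c)$. So $R_\Sigma\le C^*$. Lemma 12 and Theorem 1 attain this value. ∎

*Proof of Corollary 4.* The hypothesis implies $\widetilde N<P_{\min}$. It suffices to verify (H) at each coordinatewise maximal $R\in\mathcal P$.

Call a proper set $T$ *tight* if $R(T)=f(T)$. By maximality, every user lies in a tight set. Take an inclusion-maximal tight set $T_1$ and a tight set $T_2\not\subseteq T_1$. Their union is $[K]$, since otherwise submodularity of $f$ would make it tight. Therefore $R_\Sigma\ge f(T_1)+f(T_2)-f(T_1\cap T_2)$.

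Put $a=P(T_1^c)$, $b=P(T_2^c)$ and $u=\widetilde N+P_\Sigma$. Then $a,b\ge P_{\min}$ and $u-a-b\le P_\Sigma-P_{\min}$. The hypothesis gives

$$e^{2R_\Sigma}\ge\frac{(u-a)(u-b)}{\widetilde N(u-a-b)}=\frac u{\widetilde N}+\frac{ab}{\widetilde N(u-a-b)}\ge\frac{P_\Sigma}{\widetilde N}+\frac{P_\Sigma}{P_{\min}}.$$

For proper $I$, the right side is at least $P_\Sigma/\widetilde N+P_\Sigma/P(I^c)=e^{2f(I^c)+2g(I)}$. Hence $R(I)\ge R_\Sigma-f(I^c)\ge g(I)$. ∎

*Proof of Corollary 6.* Here $P/\widetilde N=\mathsf{SNR}-1/K$ when $N<KP$, so Theorem 5 gives the zero-rate claim. Let $\mathsf{SNR}>1+1/K$.

By concavity, the symmetric point with coordinates $f([K-1])/(K-1)$ lies in $\mathcal P$. Its sum rate equals the value of the singleton partition, and hence equals $C^*$. The set of points covered by Theorem 1 is convex and invariant under permutations. By Lemma 12 it contains a point of sum $C^*$, so it contains this symmetric point. ∎

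## IX. Converse

Encoders may be stochastic in Sections IX-A to IX-C.

### A. Controlling the jamming power

Codewords of an arbitrary code need not be nearly orthogonal. We arrange this by conditioning and centering.

**Lemma 18.** *For each $\varepsilon>0$ there is $L$, independent of $n$, with the following property. Every random vector $x$ with $\|x\|^2\le P_\Sigma$ has a function $u(x)$, taking at most $L$ values, such that $\mathbb E\|\operatorname{Cov}(x\mid u)\|_{\rm op}\le\varepsilon$.*

*Proof.* Start with a constant $u$. While the bound fails, append to $u$ the inner product of $x$ with a unit top eigenvector of $\operatorname{Cov}(x\mid u)$, rounded to a multiple of $\sqrt\varepsilon$. The conditional variance in that direction falls to at most $\varepsilon/4$. In other directions it does not increase on average. So $\mathbb E\operatorname{tr}\operatorname{Cov}(x\mid u)$ drops by at least $3\varepsilon/4$. There are at most $4P_\Sigma/(3\varepsilon)$ steps, each with a bounded number of outcomes. ∎

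Apply the lemma to each $x_i$ to obtain $u_i$. Put $\bar x_i=x_i-\mathbb E[x_i\mid u_i]$ and $\bar z=\sum_i\bar x_i$. Conditionally on $u_i$, let $(m_i',x_i')$ be an independent copy of $(m_i,x_i)$, and center $x_i'$ in the same way.

Any two different members of this centered family have an inner product of second moment at most $\varepsilon P_\Sigma$. The same bound holds for $\langle\mathbb E[x_i\mid u_i],\bar x_i\rangle$, and $\|\bar x_i\|^2\le P_i+2|\langle\mathbb E[x_i\mid u_i],\bar x_i\rangle|$. For fixed $a,b$, Chebyshev's inequality therefore gives

$$\|a\bar z+b\bar x_i'\|^2\le a^2P_\Sigma+b^2P_i+O(\varepsilon^{1/4})\quad\text{except with probability }O(\sqrt\varepsilon).\tag{11}$$

James can guess $(u_1,\dots,u_K)$ uniformly. So a strategy that is *given* these values causes error with probability at most $L^KP_e$. Below, James sends $0$ whenever the prescribed vector violates his constraint.

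### B. Scale-and-babble strategy

**Lemma 19.** *Let $N<P_\Sigma$ and $P_e\to0$. For every proper $J$ and every $0<\sigma<\widetilde N$,*

$$\sum_{i\in J}\ln M_i\le I\Big(x_J;\ \sum_{i\in J}x_i+G_\sigma\Big)+o(n).$$

*Proof.* Let $\alpha=N/P_\Sigma$ and $s=-\alpha\bar z+(1-\alpha)G_\sigma$. We have

$$\alpha^2P_\Sigma+(1-\alpha)^2\sigma<\alpha^2P_\Sigma+(1-\alpha)^2\widetilde N=N.$$

For small $\varepsilon$, (11) shows that $s$ is admissible except with probability $O(\sqrt\varepsilon)+o(1)$. So a receiver $j\notin J$ errs with probability $O(\sqrt\varepsilon)+o(1)$ on the observation

$$z+s=(1-\alpha)(z+G_\sigma)+\alpha\sum_i\mathbb E[x_i\mid u_i].$$

This observation is a function of $\sum_{i\in J}x_i+G_\sigma$, of $u_J$, and of the independent data of the other users. Fano's inequality gives

$$\big(1-O(\sqrt\varepsilon)-o(1)\big)\sum_{i\in J}\ln M_i\le I\Big(x_J;\sum_{i\in J}x_i+G_\sigma\Big)+K\ln L+\ln2.$$

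The codewords are independent, so the mutual information is at most $\frac n2\ln(1+P(J)/\sigma)$. In particular, $\sum_{i\in J}\ln M_i=O(n)$. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

Letting $\sigma\uparrow\widetilde N$ proves Theorem 2 for $N<P_\Sigma$. For $N\ge P_\Sigma$, it follows from Theorem 5.

### C. $z$-aware symmetrization

*Proof of Theorem 5.* The hypothesis says that $N>P_iP_\Sigma/(P_i+P_\Sigma)$. Let $a=P_\Sigma/(P_\Sigma+P_i)$ and

$$s=-(1-a)\bar z+a\bar x_i'.$$

Then $(1-a)^2P_\Sigma+a^2P_i=P_iP_\Sigma/(P_i+P_\Sigma)<N$, and

$$z+s=\sum_l\mathbb E[x_l\mid u_l]+a(\bar z+\bar x_i').$$

Exchanging $(m_i,x_i)$ with $(m_i',x_i')$ preserves both this vector and the joint distribution.

Let $\mathcal E$ be the event that $m_i\ne m_i'$ and that $s$ is admissible both before and after the exchange. Since $\Pr[m_i=m,\,u_i=u]\le1/M_i$, we have $\Pr[m_i=m_i']\le L/M_i$. By (11), $\Pr[\mathcal E]\ge1/2$ for a small fixed $\varepsilon$ whenever $M_i\ge4L$.

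On $\mathcal E$, a receiver $j\ne i$ gives the same answer before and after the exchange, so he is wrong in at least one of the two cases. Hence $L^KP_e\ge1/4$ whenever $M_i\ge4L$. Thus $P_e\to0$ forces $M_i$ to stay bounded. ∎

### D. Resampling attack

*Proof of Theorem 7.* Scale so that $P=1$. Then $N=1/\mathsf{SNR}<1$ and $\widetilde N<1$. Let $f_i=\frac12\ln(1+i/\widetilde N)$, and consider

$$R_i=f_i-f_{i-1}\quad(i<K),\qquad R_K=R_{K-1}.$$

These rates are nonincreasing, so $R\in\mathcal P$. Equality $R(J)=f(J)$ holds for

$$J=[K-2],\qquad J=[K-1],\qquad J=[K-2]\cup\{K\}.\tag{12}$$

Suppose that deterministic codes achieve $R$. By Lemma 19 and (12), $\frac1n\ln M_i\to R_i$ for every $i$.

*Step 1: the sum reveals almost all of $m_K$.* In this step, subtract the mean of each codeword, which changes no mutual information. Write $x(J)=\sum_{i\in J}x_i$. For $J$ in (12) and $\sigma<\widetilde N$, data processing and Lemma 19 give

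$$D\big(x(J)+G_2\,\|\,G_{|J|+2}\big)\le D\big(x(J)+G_\sigma\,\|\,G_{|J|+\sigma}\big)\le\frac n2\ln\Big(1+\frac{|J|}\sigma\Big)-nf(J)+o(n).$$

Letting $\sigma\uparrow\widetilde N$ shows that the left side is $o(n)$.

Write $a\approx b$ if $W_2(a,b)\to0$. This relation is preserved when an independent vector is added to both sides. By Fact 10(1), $x(J)+G_2\approx G_{|J|+2}$ for each set in (12). The first and third sets give

$$x_K+G_K\approx x([K-2]\cup\{K\})+G_2\approx G_{K+1}.$$

Adding $G_1$ and using the second set gives $z+G_2\approx x_K+G_{K+1}\approx G_{K+2}$. By Fact 10(2), $h(z+G_2)\ge h(G_{K+2})-o(n)$. Also $h(z+G_2\mid m_K)\le h(G_{K+1})$. Since $e^{2R_K}\le(K-1)/(K-2)$, we obtain

$$H(m_K\mid z+G_2)\le nR_K-\frac n2\ln\frac{K+2}{K+1}+o(n)\le\frac n2\ln\Big(1+\frac3{K^2-4}\Big)+o(n).\tag{13}$$

*Step 2: the attack.* James draws $\tilde m$ from the conditional law of the message tuple $m$ given $z$. Let $\tilde x$ be the corresponding codewords. For $0<\sigma<N(1-N)$, he sends

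$$s=-N\tilde x_1+G_\sigma.$$

This vector is admissible with probability $1-o(1)$, and $\mathbb E\|s\|^2\le N$. So receiver $K$ decodes with vanishing error from

$$y=z+s=(1-N)\tilde x_1+\sum_{i\ge2}\tilde x_i+G_\sigma.$$

By Fano's inequality, $H(m\mid y)\le H(m_K\mid y)+o(n)$. Because the encoders are deterministic, $y$ is a function of $\tilde m$ and $G_\sigma$. Thus

$$I(m;y)\le I(\tilde m;y)\le\sum_{i\ge2}\ln M_i+\frac n2\ln\Big(1+\frac{(1-N)^2}\sigma\Big).$$

Adding these two bounds gives

$$\ln M_1\le\frac n2\ln\Big(1+\frac{(1-N)^2}\sigma\Big)+H(m_K\mid y)+o(n).\tag{14}$$

Since $\mathbb E\|z-y\|^2\le N$, we also have

$$H(m_K\mid y)\le H(m_K\mid z+G_2)+I(m_K;z+G_2\mid y)\le H(m_K\mid z+G_2)+\frac n2\ln\Big(1+\frac N2\Big).\tag{15}$$

*Step 3: the contradiction.* Combine (13), (14) and (15). Let $n\to\infty$ and then $\sigma\uparrow N(1-N)$. Since $e^{2R_1}=\mathsf{SNR}+1-1/K$, we get

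$$\mathsf{SNR}+1-\frac1K\le\Big(\mathsf{SNR}+\frac12\Big)\Big(1+\frac3{K^2-4}\Big).$$

Rearranging,

$$\mathsf{SNR}\ge\frac{(K-2)^2}6+\frac{(K-2)^2}{3K}-\frac12.$$

For $K\ge5$, the right side exceeds $(K-2)^2/6$. This contradicts the hypothesis. ∎

## X. Concluding remarks and open problems

When $\widetilde N<P_{\min}$, a jammer who sees the exact sum reduces the sum capacity by as much as Gaussian noise of power $\widetilde N$ does. He can do more damage to unbalanced rate tuples. Several questions remain.

- We do not determine the sum capacity when $\widetilde N\ge P_{\min}$. In particular, Corollary 6 leaves open the single value $\mathsf{SNR}=1+1/K$.
- For $K\ge3$, the full region at moderate $\mathsf{SNR}$ is open. Is (H) necessary for a maximal point of $\mathcal P$ to be achievable? A positive answer would close the constant-factor gap between Corollary 4 and Theorem 7.
- The resampling attack uses deterministic encoding. We do not know whether private randomness can recover the missing corner points.
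- Theorem 1 is an existence result and provides no efficient encoder or decoder.
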